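\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{bm}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{defin}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}

\newcommand{\tx}{\tilde{\bm x}}
\newcommand{\tw}{\tilde{\bm w}}
\newcommand{\hx}{\hat{\bm x}}
\newcommand{\hw}{\hat{\bm w}}
\newcommand{\bxi}{\bm \xi}
\newcommand{\Pth}{\Psi_{\bm \theta}}
\newcommand{\Ls}{L_{\mathrm{sym}}}

\title{\LARGE \bf
A Short Convergence Proof for Adaptive Topology Identification\\ of Directed Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Razaq et al.\ for adaptive identification of directed signed networks. If the auxiliary input satisfies their regularity bounds and is uniformly $\delta$-persistently exciting with respect to the weight error, then all signals are bounded and the synchronization and weight errors tend to zero. The proof is an energy estimate followed by one application of the Arzel\`a--Ascoli theorem. Their second theorem, which asserts practical stability under excitation with respect to the synchronization error alone, is false as stated. We give counterexamples and obtain a corrected theorem from the same argument. It requires persistent excitation at zero synchronization error, which is necessary, and it counts the learning rate of the gain among the tuning parameters.
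\end{abstract}

\section{INTRODUCTION}
In a signed network, some agents attract their neighbors and others repel them \cite{altafini}. When the interactions are one-directional and unknown, a controller may have to stabilize the network while it learns the direction, sign, and strength of every link. These goals compete, since a network at consensus reveals nothing about its links.

Adaptive schemes address this conflict by making the network track an auxiliary system whose input is uniformly $\delta$-persistently exciting ($u\delta$-PE) \cite{panteley}. This was done for cooperative directed networks in \cite{restrepo}, for undirected signed networks in \cite{sekercioglu}, and for directed signed networks by Razaq et al.\ \cite{razaq}. The last work treats three settings by three arguments. For a fixed gain \cite[Prop.~1]{razaq}, it combines a lemma on filtered excitation \cite{panteley} with a stability theorem for passive systems \cite{loria99}. For an adaptive gain \cite[Thm.~1]{razaq}, it uses the filtering lemma, two applications of Barbalat's lemma, and an estimate that freezes the weights over a time window. For excitation driven by the measured error \cite[Thm.~2]{razaq}, it builds a three-term strict Lyapunov function and appeals to \cite{chaillet}. The general theory in \cite{loria03} offers another route, through a nested Matrosov theorem and its own filtering lemma.

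In this paper, one argument serves all three settings. On time windows where the synchronization error has vanishing energy, a subsequence of the signals converges. In the limit, the error in the Laplacian is a constant matrix that annihilates the auxiliary state. A constant matrix commutes with differentiation, so it also annihilates the auxiliary input, and excitation forces it to be zero. Thus we never have to transfer an excitation inequality through the filter or the regressor.

We make two contributions. First, Theorem~\ref{thm1} proves \cite[Thm.~1]{razaq} and \cite[Prop.~1]{razaq} in full, for inputs that satisfy the regularity bounds of \cite{razaq} and are $u\delta$-PE with respect to the weight error. It also adds a uniform transient bound for the adaptive gain. Second, we show that \cite[Thm.~2]{razaq} cannot be proved as stated, since it fails for two independent reasons (Section~\ref{sec:ex}). Theorem~\ref{thm2} recovers its conclusion when the regressor is persistently exciting at zero synchronization error and the learning rate may be tuned.

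The protocol and the energy function come from \cite{razaq}, and the gain law is classical in high-gain adaptive control (see, \textit{e.g.,} \cite{french}). Taking limits of time translates is the idea behind Artstein's limiting equations \cite{artstein}, developed for detectability and excitation in \cite{leejiang,leetan}. The role of excitation at zero tracking error, and the Gronwall argument for its necessity, are taken from \cite[Secs.~4.1 and 5.1]{loria03}. We use these ideas but none of the theorems in those works. What is new is the direct treatment of the whole loop, including the filter and the adaptive gain, and the correction of \cite[Thm.~2]{razaq}.

\section{Preliminaries}
\textit{Notation:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\mathbb{B}(r)$ for the closed ball of radius $r$ about the origin, and $a_+:=\max\{a,0\}$. We use the Arzel\`a--Ascoli theorem in the following form: a uniformly bounded sequence of maps $[0,T]\to\mathbb{R}^d$ with a common Lipschitz constant has a uniformly convergent subsequence.

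\subsection{Signed graph theory}
A directed signed graph on $N\ge2$ nodes is given by a vector $\bm v=(v_{ij})_{i\ne j}\in\mathbb{R}^{N(N-1)}$, where $v_{ij}$ is the weight of the edge from $j$ to $i$ and is zero if that edge is absent. Its repelling Laplacian $L_{\bm v}$ and the node-centric regressor $\Psi(\bm z)\in\mathbb{R}^{N\times N(N-1)}$ are defined, for $\bm z\in\mathbb{R}^N$, by
\begin{equation}\label{eq:reg}
(L_{\bm v}\bm z)_i=(\Psi(\bm z)\bm v)_i=\sum_{j\ne i}v_{ij}(z_i-z_j).
\end{equation}
The off-diagonal entries of $L_{\bm v}$ are $-v_{ij}$, so $L_{\bm v}\ne0$ whenever $\bm v\ne\bm 0$.

\subsection{Persistency of excitation and stability}
A \textit{bounded family} is a set of solutions of a time-varying system whose initial states lie in a bounded set. The initial times $t_0\ge0$ are arbitrary.

\begin{defin}\label{def:pe}
A matrix-valued signal $p$ is \textit{persistently exciting} (PE) if there are $T,\mu>0$ such that
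\begin{equation}\label{eq:pe}
\int_t^{t+T}p(\tau)p(\tau)^\top d\tau\ge\mu I
\end{equation}
for all $t\ge0$. A function $p$ of time and state is \textit{$u\delta$-PE with respect to a state component $\bm z$} on a bounded family $\mathcal S$ if, for each $\delta>0$, there are $T,\mu>0$ such that \eqref{eq:pe} holds along every solution in $\mathcal S$ whenever $t\ge t_0$ and $|\bm z|\ge\delta$ throughout $[t,t+T]$.
\end{defin}

The definition in \cite{panteley} and \cite[Def.~2]{razaq} asks for this property on every bounded family.

The next notions, which follow \cite{chaillet}, concern an error vector $\bxi$. The initial values of any other states are held fixed.

\begin{defin}\label{def:stab}
Let $\Delta>\delta\ge0$, and consider all solutions with $t_0\ge0$ and $|\bxi(t_0)|\le\Delta$. The ball $\mathbb{B}(\delta)$ is \textit{uniformly stable} on $\mathbb{B}(\Delta)$ if they satisfy $|\bxi(t)|\le\delta+\alpha(|\bxi(t_0)|)$ for $t\ge t_0$, with a common $\alpha\in\mathcal K_\infty$. It is \textit{uniformly attractive} on $\mathbb{B}(\Delta)$ if, for each $\varepsilon>0$, they satisfy $|\bxi(t)|\le\delta+\varepsilon$ for $t\ge t_0+T$, with a common $T>0$.

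The origin is \textit{uniformly globally asymptotically stable} (UGAS) if both properties hold for $\delta=0$ and all $\Delta$, with a single $\alpha$. It is \textit{uniformly semiglobally practically asymptotically stable} (USPAS) if, for all $\Delta>\delta>0$, both hold for some choice of the tuning parameters.
\end{defin}

\section{Model and Problem Formulation}
Consider the network $\dot{\bm x}=-L\bm x+\bm u$, where $\bm x\in\mathbb{R}^N$ and $L=L_{\bm w}$ for an unknown constant vector $\bm w$. Given an auxiliary state $\hx$ and an estimate $\hw$, define the errors $\tx:=\bm x-\hx$, $\tw:=\bm w-\hw$, and $\bxi:=(\tx,\tw)$. The protocol of \cite{razaq} is
\[
\bm u=-c_1\tx+\dot{\hx}+\Psi(\hx)\hw,\qquad \dot{\hw}=-\Psi(\hx)^\top\tx,
\]
with a gain $c_1$ adapted at rate $\gamma_c\ge0$. Writing $G$ for the regressor, the closed loop is
\begin{subequations}\label{eq:loop}
\begin{align}
\dot{\tx}&=-(c_1I+L)\tx-G\tw,\label{eq:x}\\
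\dot{\tw}&=G^\top\tx,\label{eq:w}\\
\dot c_1&=\gamma_c|\tx|^2.\label{eq:c}
\end{align}
\end{subequations}

Two designs are studied in \cite{razaq}. In each, we denote by $p$ the signal on which excitation is imposed. In the \textit{filtered design}, $\hx$ is part of the state and
\begin{equation}\label{eq:F}
G=\Psi(\hx),\qquad \dot{\hx}=-\hx+p,\qquad p=\phi(t,\bxi).
\end{equation}
In the \textit{measured design}, the regressor is replaced by a function of the measured error, with a tuning parameter $\bm\theta$:
\begin{equation}\label{eq:M}
G=\Pth(t,\tx),\qquad p=G^\top.
\end{equation}

\begin{ass}\label{ass1}
The function $\phi$, or $\Pth$, is bounded and Lipschitz on $\mathbb{R}_{\ge0}\times\mathbb{B}(r)$ for every $r>0$.
\end{ass}

This restates \cite[Assumptions~1 and 3]{razaq}, which bound the function (locally Lipschitz, as in \cite[Lemma~1]{razaq}) and its first derivatives by a non-decreasing function of the norm of the error. Let $\Ls:=\frac12(L+L^\top)$ and $\bar c:=-\lambda_{\min}(\Ls)$.

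\begin{ass}\label{ass2}
Either $\gamma_c>0$ and $c_1(t_0)$ is arbitrary, or $\gamma_c=0$ and $c_1$ is a fixed design constant with $c_1>\bar c$.
\end{ass}

The objective is to prove synchronization, in the sense $\tx\to\bm0$, and identification, $\hw\to\bm w$. We measure the initial shortfall of the gain by
\[
\sigma:=\frac{(\bar c-c_1(t_0))_+}{\sqrt{\gamma_c}}\ \text{ if }\gamma_c>0,\qquad \sigma:=0\ \text{ if }\gamma_c=0.
\]

\section{Main Results}
We first record the energy estimate, which needs no excitation. We then prove convergence for both designs at once. Finally, we determine which regressors work in the measured design.

\begin{lem}\label{lem1}
Under Assumptions~\ref{ass1} and \ref{ass2}, every solution of either design exists on $[t_0,\infty)$ and satisfies
\begin{equation}\label{eq:over}
|\bxi(t)|^2\le|\bxi(s)|^2+\sigma^2,\qquad t\ge s\ge t_0.
\end{equation}
For each bounded family there is $K>0$ such that, along all its solutions, $\int_{t_0}^\infty|\tx|^2\le K$, and the state, $G$, and $p$ are bounded by $K$ and $K$-Lipschitz in time.
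\end{lem}

\begin{proof}
The terms containing $G$ cancel in
\begin{equation}\label{eq:energy}
\tfrac{d}{dt}|\bxi|^2=-2\tx^\top(c_1I+\Ls)\tx\le2(\bar c-c_1)|\tx|^2 .
\end{equation}
If $\gamma_c=0$, integration gives \eqref{eq:over} and bounds $\int|\tx|^2$. If $\gamma_c>0$, then \eqref{eq:c} and \eqref{eq:energy} show that
\begin{equation}\label{eq:V}
|\bxi|^2+\frac{(\bar c-c_1)^2}{\gamma_c}\quad\text{and}\quad|\bxi|^2+\frac{(\bar c-c_1)_+^2}{\gamma_c}
\end{equation}
are non-increasing. The first bounds $\bxi$ and $c_1$, and hence $\int_{t_0}^t|\tx|^2=(c_1(t)-c_1(t_0))/\gamma_c$. The second gives \eqref{eq:over}, since $c_1(s)\ge c_1(t_0)$.

Assumption~\ref{ass1} now bounds $p$, and in \eqref{eq:F} we have $|\hx|\le|\hx(t_0)|+\sup|p|$. So the state and $G$ are bounded, and solutions exist for all $t\ge t_0$. The equations then bound the derivative of the state, so $G$ and $p$ are Lipschitz in time by Assumption~\ref{ass1}. All these bounds are uniform on a bounded family.
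\end{proof}

\begin{thm}\label{thm1}
Consider \eqref{eq:loop} with either \eqref{eq:F} or \eqref{eq:M}, under Assumptions~\ref{ass1} and \ref{ass2}. Let $p$ be $u\delta$-PE with respect to $\tw$ on a bounded family $\mathcal S$. Then, for the solutions in $\mathcal S$:
\begin{itemize}
\item[(i)] the states are uniformly bounded and \eqref{eq:over} holds;
\item[(ii)] $\tx(t)\to\bm0$ and $\hw(t)\to\bm w$ as $t\to\infty$;
\item[(iii)] for each $\varepsilon>0$ there is a common $T_\varepsilon>0$ such that $|\bxi(t)|\le\sigma+\varepsilon$ for all $t\ge t_0+T_\varepsilon$.
\end{itemize}
\end{thm}

\begin{proof}
Part (i) is in Lemma~\ref{lem1}. Fix $\varepsilon>0$, and take $T,\mu$ from Definition~\ref{def:pe} with $\delta=\varepsilon/2$. We claim that there is $\eta>0$ such that, for all solutions in $\mathcal S$ and all $t\ge t_0$,
\begin{equation}\label{eq:key}
\int_t^{t+T}|\tx|^2\le\eta\quad\Longrightarrow\quad|\bxi(t)|<\varepsilon .
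\end{equation}

Suppose not. For each $n\ge1$, choose a solution and a window that violate \eqref{eq:key} with $\eta=1/n$, and translate the window to $[0,T]$. By Lemma~\ref{lem1} and the Arzel\`a--Ascoli theorem, the states, $G$, and $p$ converge uniformly along a subsequence. Mark the limits by a star. Uniform limits preserve the integrated forms of \eqref{eq:x}, \eqref{eq:w}, and $\dot{\hx}=-\hx+p$, so the starred signals satisfy these differential equations as well.

Since $\int_0^T|\tx_*|^2=0$, we have $\tx_*\equiv\bm0$. By \eqref{eq:w}, $\tw_*$ is a constant $\bm v$, and $|\bm v|=|\bxi_*(0)|\ge\varepsilon$. By \eqref{eq:x}, $G_*\bm v\equiv\bm0$. In the measured design, this says $\bm v^\top p_*\equiv0$. In the filtered design, it says $L_{\bm v}\hx_*\equiv\bm0$ by \eqref{eq:reg}, and therefore
\begin{equation}\label{eq:commute}
L_{\bm v}\,p_*=\Big(\frac{d}{dt}+1\Big)L_{\bm v}\hx_*\equiv\bm0 .
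\end{equation}
In both cases $\bm a^\top p_*\equiv0$ for a constant $\bm a\ne\bm0$: take $\bm a^\top$ to be $\bm v^\top$ or a nonzero row of $L_{\bm v}$, respectively. But far along the subsequence, $|\tw|\ge\varepsilon/2$ throughout the window, so \eqref{eq:pe} holds there. In the limit, $\int_0^T|\bm a^\top p_*|^2\ge\mu|\bm a|^2>0$. This contradiction proves \eqref{eq:key}.

Since $\int_{t_0}^\infty|\tx|^2\le K$, each solution satisfies the premise of \eqref{eq:key} for all large $t$. This gives (ii). The premise also holds on at least one of the first $k:=\lceil K/\eta\rceil$ consecutive windows of length $T$. Hence $|\bxi(s)|<\varepsilon$ for some $s\in[t_0,t_0+kT]$, and \eqref{eq:over} gives (iii) with $T_\varepsilon=kT$.
\end{proof}

For the filtered design with $\gamma_c>0$, parts (i) and (ii), applied to every bounded family, are \cite[Thm.~1]{razaq}. For $\gamma_c=0$ we have $\sigma=0$, so (i) and (iii) give UGAS, which is \cite[Prop.~1]{razaq}. Identity \eqref{eq:commute} takes the place of the filtering lemma in both.

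Those two statements do not name the variable with respect to which $\phi(t,\bxi)$ is $u\delta$-PE. The proof of the theorem uses $\tw$, and the stability lemma invoked for the proposition requires $\bxi$. Theorem~\ref{thm1} covers both readings, since $|\tw|\ge\delta$ implies $|\bxi|\ge\delta$. With $\tx$ in that role, both statements would be false (Example~\ref{ex1}).

We now turn to the measured design. Excitation with respect to $\tw$ may seem to require knowledge of the weights. It is in fact equivalent to a condition that involves neither the weights nor the solutions.

\begin{thm}\label{thm2}
Consider \eqref{eq:loop} and \eqref{eq:M} under Assumption~\ref{ass1}, with $\bm\theta$ and $\gamma_c>0$ fixed. For any given initial gain, the following are equivalent:
\begin{itemize}
\item[(a)] $\Pth(\cdot,\bm0)^\top$ is PE;
\item[(b)] $\Pth^\top$ is $u\delta$-PE with respect to $\tw$ on every bounded family;
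\item[(c)] $\mathbb{B}(\delta)$ is uniformly attractive on $\mathbb{B}(\Delta)$ for some $\Delta>\delta\ge0$.
\end{itemize}
If they hold, then $\bxi(t)\to\bm0$ along every solution, and $\mathbb{B}(\sigma)$ is uniformly stable and uniformly attractive on every larger ball. Consequently, under (a), the origin is USPAS with $\gamma_c$ as tuning parameter, and it is UGAS if $c_1(t_0)\ge\bar c$.
\end{thm}

\begin{proof}
Let $G_0(t):=\Pth(t,\bm0)$. On any bounded family, Lemma~\ref{lem1} and Assumption~\ref{ass1} give $|G-G_0|\le\ell|\tx|$ for a constant $\ell$.

(a)$\Rightarrow$(b). Let $T,\mu$ be the constants in (a). For a unit vector $\bm v$ and an integer $k\ge1$, the triangle inequality in $\mathcal L_2$ gives
\[
\Big(\int_t^{t+kT}|G\bm v|^2\Big)^{1/2}\ge\sqrt{k\mu}-\ell\sqrt K .
\]
For large $k$ the right side is positive, so $G^\top$ satisfies an inequality \eqref{eq:pe} on all windows of length $kT$.

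(b)$\Rightarrow$(c). By Theorem~\ref{thm1}, $\bxi\to\bm0$, and $\mathbb{B}(\sigma)$ is uniformly stable, with $\alpha(r)=r$, and uniformly attractive on every larger ball.

(c)$\Rightarrow$(a). We follow the proof of \cite[Thm.~1]{loria03}. Let $\varepsilon:=(\Delta-\delta)/2$ and take $T$ from Definition~\ref{def:stab}. Start at any $t_0\ge0$ from $\bxi(t_0)=(\bm0,\bm v)$ with $|\bm v|=\Delta$, and put $\bm\zeta:=\bxi-\bxi(t_0)$. Then $|\bm\zeta(t_0+T)|\ge\Delta-(\delta+\varepsilon)=\varepsilon$. Substituting
\[
G\tw=G_0\bm v+(G-G_0)\bm v+G(\tw-\bm v)
\]
in \eqref{eq:loop} gives $|\dot{\bm\zeta}|\le C|\bm\zeta|+|G_0\bm v|$, with $C$ independent of $t_0$ and $\bm v$ by Lemma~\ref{lem1}. The Gronwall and Cauchy--Schwarz inequalities yield
\[
\varepsilon^2\le Te^{2CT}\int_{t_0}^{t_0+T}|G_0\bm v|^2,
\]
which is (a).

Finally, (a) does not involve $\gamma_c$. Given $\delta>0$, a large enough $\gamma_c$ makes $\sigma\le\delta$, which proves USPAS. If $c_1(t_0)\ge\bar c$, then $\sigma=0$, which proves UGAS.
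\end{proof}

Choosing $\gamma_c$ for a prescribed $\delta$ requires an upper bound on $\bar c$. Convergence requires no such knowledge. The same condition also gives an implementable input for the filtered design.

\begin{corollary}\label{cor1}
Consider the filtered design under Assumptions~\ref{ass1} and \ref{ass2}. Let $\phi=\phi(t,\tx)$ be independent of $\tw$, and let $\phi(\cdot,\bm0)$ be PE. Then the conclusions of Theorem~\ref{thm1} hold on every bounded family, and $\limsup_{t\to\infty}|\bm x(t)|\le\sup_{t\ge0}|\phi(t,\bm0)|$.
\end{corollary}

\begin{proof}
The proof of (a)$\Rightarrow$(b) applies with $\phi^\top$ in place of $\Pth$, so Theorem~\ref{thm1} applies. Then $\phi(t,\tx(t))-\phi(t,\bm0)\to\bm0$, and the bound follows from $\dot{\hx}=-\hx+\phi$ and $\bm x=\hx+\tx$.
\end{proof}

For instance, if $\bm q$ is bounded, Lipschitz, and PE, then $\phi_i=(\epsilon+\tanh(\kappa\tilde x_i))q_i(t)$ with $\epsilon>0$ identifies the weights exactly in the limit, and the residual motion is at most $\epsilon\sup|\bm q|$.

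\section{Examples}\label{sec:ex}
It is asserted in \cite[Thm.~2]{razaq} that the measured design with an adaptive gain is USPAS, with tuning parameter $\bm\theta$, whenever the regressor satisfies the regularity bounds and is $u\delta$-PE with respect to $\tx$. Theorem~\ref{thm2} departs from this in two ways: it changes the excitation hypothesis, and it tunes $\gamma_c$. The following examples show that both changes are needed.

\begin{example}[Excitation with respect to $\tx$]\label{ex1}
Let $N=2$, let $\bm w$ be arbitrary, and for $\theta>0$ set
\[
\Psi_\theta(t,\tx)=\tanh(\theta|\tx|^2)\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]
This is the node-centric regressor $\Psi(\bm z)$ at $\bm z=(\tanh(\theta|\tx|^2),0)$. It is smooth, and it and its first derivatives are bounded by $1+2\theta|\tx|$. It is $u\delta$-PE with respect to $\tx$, with $T=1$ and $\mu=\tanh^2(\theta\delta^2)$. Thus all hypotheses of \cite[Thm.~2]{razaq} hold. However, every state with $\tx=\bm0$ is an equilibrium of \eqref{eq:loop}, whatever the value of $\tw$. Hence no ball attracts a larger one, for any $\theta$, $\gamma_c$, and $c_1(t_0)$.

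The filtered design has the same obstruction whenever $\phi$ vanishes at $\tx=\bm0$, as does the input simulated in \cite[Sec.~V]{razaq}. Every state with $\bm x=\hx=\bm0$ is then an equilibrium.
\end{example}

In fact, under Assumptions~\ref{ass1} and \ref{ass2}, \textit{every} $p$ is $u\delta$-PE with respect to $\tx$. By Lemma~\ref{lem1}, the inequality $|\tx|\ge\delta$ cannot hold throughout a window of length $T>K/\delta^2$, so the condition is vacuous. The proof of \cite[Thm.~2]{razaq} fails where it uses \eqref{eq:pe} on the whole annulus $\delta\le|\bxi|\le\Delta$, which contains points with $\tx=\bm0$.

\begin{example}[The radius $\sigma$ is attained]\label{ex2}
Let $N=2$ and $w_{12}=w_{21}=-1$, so that $\bar c=2$. Take $\gamma_c>0$, $c_1(t_0)<2$, and $\Psi_\theta=\theta\operatorname{diag}(1,-1)$ with $\theta>0$. Condition (a) holds. The plane $\tx=(y,-y)$, $\tw=(z,z)$ is invariant, with
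\[
\dot y=(2-c_1)y-\theta z,\qquad \dot z=\theta y .
\]
On this plane \eqref{eq:energy} is an equality. So the first function in \eqref{eq:V} is constant, and $|\bxi|$ is non-decreasing while $c_1\le2$. Start at any nonzero point of the plane. Since $\bxi\to\bm0$ by Theorem~\ref{thm2}, the gain must reach $2$ at some time $t_1$, and then
\[
|\bxi(t_1)|^2=|\bxi(t_0)|^2+\sigma^2 .
\]
Arbitrarily small initial errors therefore leave $\mathbb{B}(\sigma)$, and no smaller ball is uniformly stable, for any $\theta$. Tuning $\theta$ alone does not give USPAS, even under persistent excitation.
\end{example}

\section{CONCLUSIONS}
For regular inputs that are $u\delta$-PE with respect to the weight error, the fixed-gain and adaptive-gain convergence results of \cite{razaq} follow from an energy estimate and one compactness argument. Excitation with respect to the synchronization error alone does not suffice. In the measured design, uniform attraction holds exactly when the regressor is PE at zero synchronization error. In that case the errors tend to zero, and their norm never exceeds its initial value by more than $\sigma$, which a large learning rate makes arbitrarily small.

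\end{document}
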